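# Momentum Tracks a Drifting Optimum Better Than Stochastic Gradient Descent with Any Step-Size Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic gradient methods on quadratic objectives whose optimum moves by at most $K$ per step. First, we compute the exact worst-case tracking error of the stochastic heavy ball method, in any dimension and for all stable parameters. It follows that tuned momentum strictly improves on tuned constant-step stochastic gradient descent (SGD) for every Hessian and every positive noise level. Second, we show that no choice of step sizes can replace momentum. Let $\kappa\ge2$ be the condition number and $R$ the squared noise-to-drift ratio. Up to absolute constants, and in units of $K^2$, the best worst-case mean-square error of SGD is $\kappa^{4/3}+\sqrt{\kappa R}+R^{2/3}$ over deterministic schedules and $\kappa^{6/5}+\sqrt{\kappa R}+R^{2/3}$ over all randomized and adaptive rules. Heavy ball with constant parameters attains $\kappa+R^{2/3}$.

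**Keywords** Stochastic gradient descent · Stochastic heavy ball · Time-varying optimization · Step-size schedules

**Mathematics Subject Classification** 65K05 · 90C15 · 62L20

## 1 Introduction

### 1.1 Optimization in the Static Case

Let $G_t$ denote the stochastic gradient available at time $t$. Stochastic Gradient Descent (SGD) [11] is the recursion

$$x_t=x_{t-1}-\alpha_tG_t(x_{t-1}).\tag{1}$$

The Stochastic Heavy Ball (SHB) method adds Polyak's momentum term [10]:

$$x_t=x_{t-1}-\alpha G_t(x_{t-1})+\gamma(x_{t-1}-x_{t-2}).\tag{2}$$

On a fixed noiseless quadratic with condition number $\kappa$, momentum reduces the convergence time from order $\kappa$ to order $\sqrt\kappa$. However, Young [15] obtained the same acceleration from (1) by using Chebyshev step sizes. Lebedev and Finogenov [6] found a stable ordering of these steps. Agarwal, Goel and Zhang [1] proved that this ordering amplifies bounded perturbations by at most $O(\kappa^{1+1/\ln4}\log\kappa)$. A convincing advantage of momentum must therefore hold against varying step sizes.

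Several recent works examine the cost of long steps when the optimum is fixed. Tsai et al. [14] apply polynomial approximation theory to quadratics to obtain lower bounds for anytime convergence. Pasechnyuk-Vilensky and Takáč [9] study the sensitivity of Chebyshev schedules to perturbations of the Hessian, and [13] studies the noise that long steps leave in the final iterate.

### 1.2 Optimization in the Dynamic Case

When the optimum $x_t^*$ moves, performance is measured by the tracking error $\limsup_t\mathbb E|x_t-x_t^*|^2$. Suppose that the objectives are smooth and $\mu$-strongly convex, the drift per step is at most $K$, and the noise variance is $\sigma^2$. The bounds of Cutler, Drusvyatskiy and Harchaoui [5] give tuned SGD an error of order at most $\kappa^2K^2+(K\sigma^2/\mu^2)^{2/3}$.

Without noise, Madden, Becker and Dall'Anese [7] showed that the term $\kappa^2K^2$ is tight for constant steps. They found that heavy ball has squared lag $\kappa K^2$ on a quadratic translated along a line. They also obtained a general upper bound of that order, for a method that queries past objectives, and a matching lower bound. Sahu, Hogan and Wells [12] identified a penalty for momentum on a class of problems whose curvature may change at every step.

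The closest work is that of Bernardi, Lanconelli and Lauria [2]. For a scalar quadratic and $\gamma<(1-\sqrt\alpha)^2$, their main theorem bounds the error of (2) by $\sigma^2A+K^2B$ with explicit coefficients. They deduce that momentum improves the bound of SGD *with the same learning rate* when $\sigma\le K$. Their multidimensional extension relies on exact preconditioning.

We strengthen this result in two ways. Theorem 2.1 replaces the bound by an identity, valid for every Hessian and all stable parameters. It yields a strict improvement over *optimally tuned* constant-step SGD at every positive noise level. Theorem 2.2 determines, up to absolute constants, the best worst-case error of (1) over *all* step-size rules, and shows that momentum can be better by a power of $\kappa$. We know of no earlier separation of this kind for tracking.

## 2 Statement of the Main Results

We consider

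$$\mathfrak l(t,x)=\tfrac12\,\mathbb E\langle x-X_t,H(x-X_t)\rangle,\qquad X_t=x_t^*+H^{-1}\xi_t,\qquad x\in\mathbb R^d,$$

so that

$$G_t(x)=H(x-x_t^*)-\xi_t.\tag{3}$$

The matrix $H$ is symmetric, with eigenvalues $0<\mu=\lambda_1\le\dots\le\lambda_d=L$. The vectors $\xi_t$ are independent and centered, with a common covariance. Let $\sigma_i^2$ be their variance along the $i$-th vector of an orthonormal eigenbasis of $H$, and let $\sigma^2=\sum_i\sigma_i^2$. The model of [2] is the case $d=1$, $H=1$. Initial points are deterministic and arbitrary.

**Assumption 2.1** The sequence $(x_t^*)$ is deterministic, and its increments $\delta_t:=x_t^*-x_{t-1}^*$ satisfy $|\delta_t|\le K$ for a given $K>0$.

We write

$$e_t:=x_t-x_t^*,\qquad \kappa:=\frac L\mu,\qquad R:=\frac{\sigma^2}{\mu^2K^2}.$$

For fixed $H$ and noise law, let $\mathcal E(\alpha,\gamma)$ be the supremum of $\limsup_t\mathbb E|e_t|^2$ for (2) over all drifts satisfying Assumption 2.1. We use the stability region $\mathcal S$ and its subset $E$:

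$$\mathcal S:=\{0\le\gamma<1,\ \ 0<\alpha L<2(1+\gamma)\},$$

$$E:=\big\{0<\alpha\mu\le1,\ \ 0\le\gamma\le(1-\sqrt{\alpha\mu})^2,\ \ \alpha L\le\max\{1+\gamma,\ 2-2\gamma-\alpha\mu\}\big\}.$$

Define the polynomials

$$P_{-1}=P_0=1,\qquad P_{k+1}(a)=(1+\gamma-a)P_k(a)-\gamma P_{k-1}(a),\tag{4}$$

and the coefficients

$$A(a,\gamma):=\Big(\frac{2(1-\gamma)}{a}-\frac{1-\gamma}{1+\gamma}\Big)^{-1},\qquad D(\alpha,\gamma):=\max_{|u|=1}\sum_{k\ge1}|P_k(\alpha H)u|.$$

The first theorem is proved in Sect. 4.

**Theorem 2.1** *For every $(\alpha,\gamma)\in\mathcal S$,*

$$\mathcal E(\alpha,\gamma)=\sum_{i=1}^d\frac{\sigma_i^2}{\lambda_i^2}A(\alpha\lambda_i,\gamma)+K^2D(\alpha,\gamma)^2.\tag{5}$$

*If $(\alpha,\gamma)\in E$, then*

$$D(\alpha,\gamma)=D_0:=\frac{1-\gamma}{\alpha\mu}-1,\tag{6}$$

*and the worst case is a drift of constant velocity along an eigenvector for $\mu$.*

**Remark 2.1** Let $d=1$, $H=1$, $\alpha<1$ and $0<\gamma<(1-\sqrt\alpha)^2$. Let $r_1<r_2$ be the roots of $r^2-(1+\gamma-\alpha)r+\gamma$. The drift coefficient in [2, Theorem 2.1] can be rewritten as

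$$B=\Big(D_0+\frac{2r_1^2(1-r_2)}{(1-r_1)(r_2-r_1)}\Big)^2.$$

It is strictly larger than the true value $D_0^2$, and it diverges as $\gamma\uparrow(1-\sqrt\alpha)^2$. Theorem 2.1 shows that the error computed for linear drift in [2, Eq. (22)] is the worst case throughout this region. It also shows that the separate bound in [2, Theorem 4.1] is attained.

**Corollary 2.1** *For every $H$, every $\sigma>0$ and every $K>0$,*

$$\inf_{(\alpha,\gamma)\in E}\mathcal E(\alpha,\gamma)<\min_{0<\eta<2/L}\mathcal E(\eta,0).$$

*Proof* We have $D(\eta,0)=\rho/(1-\rho)$, where $\rho=\|I-\eta H\|$. Thus $\mathcal E(\eta,0)$ diverges as $\eta\downarrow0$ and increases for $\eta\ge2/(\mu+L)$. It therefore has a minimizer $\eta\le2/(\mu+L)$. Moreover $\eta\mu<1$. This is automatic if $\mu<L$, and if $\mu=L$ the derivative at $\eta=1/\mu$ is positive. Set

$$\gamma=\Big(\frac{1-\eta\mu}{1+\eta\mu}\Big)^2>0,\qquad\alpha=(1-\gamma)\eta.$$

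Then $\gamma=(1-\sqrt{\alpha\mu})^2$ and $\alpha(\mu+L)\le2(1-\gamma)$. Hence both $(\alpha,\gamma)$ and $(\eta,0)$ lie in $E$, and by (6) their drift terms agree. For every $i$,

$$\frac1{A(\alpha\lambda_i,\gamma)}=\frac2{\eta\lambda_i}-\frac{1-\gamma}{1+\gamma}>\frac2{\eta\lambda_i}-1=\frac1{A(\eta\lambda_i,0)}.$$

So the noise term strictly decreases. $\square$

The rescaling $\eta=\alpha/(1-\gamma)$ is familiar from static analyses such as [16].

We now allow the step sizes of SGD to vary. Fix $\mu,L,\sigma,K$, and let $\mathcal P$ be the class of all the problems above with these parameters, in all finite dimensions. For a family of algorithms, consider

$$\inf_{\text{algorithm}}\ \sup_{\mathcal P}\ \limsup_{t\to\infty}\mathbb E|e_t|^2.$$

We denote this value by:

- $\mathcal E_{\rm const}$, for (1) with a constant step in $(0,2/L)$;
- $\mathcal E_{\rm sched}$, for (1) with any deterministic real sequence $(\alpha_t)$;
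- $\mathcal E_{\rm adapt}$, for (1) where $\alpha_t$ is any real measurable function of $H$, the data $X_1,\dots,X_t$, and a random seed independent of the noise;
- $\mathcal E_{\rm mom}$, for (2) with constant $(\alpha,\gamma)\in\mathcal S$.

The third family includes exact line search on the current sample, Barzilai–Borwein steps, AdaGrad-Norm, and normalized or norm-clipped gradients. Throughout, $c$ and $C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. The second theorem is proved in Sect. 5.

**Theorem 2.2** *For all $\kappa\ge2$ and $R\ge0$,*

$$\begin{aligned}
\mathcal E_{\rm const}&\asymp K^2\big(\kappa^2+R^{2/3}\big),\\
\mathcal E_{\rm sched}&\asymp K^2\big(\kappa^{4/3}+\sqrt{\kappa R}+R^{2/3}\big),\\
\mathcal E_{\rm adapt}&\asymp K^2\big(\kappa^{6/5}+\sqrt{\kappa R}+R^{2/3}\big),\\
\mathcal E_{\rm mom}&\asymp K^2\big(\kappa+R^{2/3}\big).
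\end{aligned}$$

*The second rate is attained by a positive periodic schedule. The third is attained by a positive periodic schedule started at a uniformly random phase.*

The first line is essentially known [5, 7], and the two orders in the last line also appear in those works. The main contribution is the two middle lines and the resulting separation.

### 2.1 Interpretation of the Rates

Theorem 2.2 gives

$$\frac{\mathcal E_{\rm adapt}}{\mathcal E_{\rm mom}}\asymp
\begin{cases}\kappa^{1/5}+\sqrt{R/\kappa},&R\le\kappa^{3/2},\\[2pt] 1+(\kappa^3/R)^{1/6},&R\ge\kappa^{3/2}.\end{cases}$$

Thus the advantage of momentum over the best step-size rule tends to infinity exactly when $\kappa\to\infty$ and $R=o(\kappa^3)$. Its largest order is $\kappa^{1/4}$.

The exponents have an informal explanation. To reduce the lag to $K\kappa/n$, SGD needs an average step of $n/L$. Stability then forces it to take steps of size about $n^2/L$, roughly once every $n$ iterations. Such a step multiplies the latest displacement of the optimum by $n^2$ in the stiff directions. The cost is $K^2n^4$ at the worst time, or $K^2n^3$ on average. The long steps also create a variance of order $K^2Rn^2/\kappa$. Balancing each of these costs against $K^2\kappa^2/n^2$ gives $\kappa^{4/3}$, $\kappa^{6/5}$ and $\sqrt{\kappa R}$.

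**Remark 2.2** As in [2], the error is that of the iterate itself. The lower bounds do not cover separately averaged or stored outputs, or matrix-valued steps. The hard instances have i.i.d. noise, and their dimension is polynomial in $\kappa$ and $R$.

### 2.2 Beyond Quadratic Objectives

The guarantee for momentum survives nonlinear, time-varying perturbations of the gradient. The following global statement is proved in Sect. 4.3.

**Proposition 2.1** *Add to (3) a measurable term $r_t(x)$ with $|r_t(x)|\le\varepsilon\mu|x-x_t^*|$, where $0\le\varepsilon<1$. For $(\alpha,\gamma)\in E$, the iterates of (2) satisfy*

$$\limsup_{t\to\infty}\big(\mathbb E|e_t|^2\big)^{1/2}\le\frac{\sqrt{\mathcal E(\alpha,\gamma)}+\varepsilon K}{1-\varepsilon}.$$

The lower bounds for SGD remain valid on this larger class. The separation therefore persists for every fixed $\varepsilon<1$. We make no claim about general smooth strongly convex objectives.

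## 3 A Special Choice for $\alpha$ and $\gamma$

The rate for momentum is attained by critical damping in the flattest direction, which extends the scalar choice of [2, Sect. 4].

**Proposition 3.1** *Let $s=\min\{\kappa^{-1/2},R^{-1/3}\}$, $\alpha=s^2/\mu$ and $\gamma=(1-s)^2$. Then*

$$\mathcal E(\alpha,\gamma)\le K^2(4\kappa+5R^{2/3}).$$

*Proof* On $E$, inequality (11) below bounds the noise term of (5) by $\sigma^2A(\alpha\mu,\gamma)/\mu^2$. Also $1/A(\alpha\mu,\gamma)\ge2D_0+1\ge D_0+1$. Hence

$$\mathcal E(\alpha,\gamma)\le K^2\Big(\frac R{1+D_0}+D_0^2\Big)\qquad\text{on }E.\tag{7}$$

The given parameters lie in $E$, since $\alpha L\le1$. They satisfy $1+D_0=(2-s)/s\in[1/s,2/s]$. So (7) is at most $K^2(Rs+4/s^2)$, which gives the claim. $\square$

## 4 Proof of Theorem 2.1

We first derive (5), and then identify the worst drift on $E$.

### 4.1 Step One

Let $h_k(a)$ solve the recursion in (4) with $h_{-1}=0$ and $h_0=1$. Comparing initial values gives $P_k-P_{k+1}=ah_k$.

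For $0<a<2(1+\gamma)$ and $0\le\gamma<1$, both characteristic roots lie in the open unit disk. Thus $P_k$ and $h_k$ decay geometrically, and the initialization does not affect the tracking error. We may take $x_{-1}=x_0=x_0^*=0$. Then

$$x_t=\alpha\sum_{k=0}^{t-1}h_k(\alpha H)(Hx^*_{t-k}+\xi_{t-k}),$$

and summation by parts gives

$$e_t=-\sum_{k=1}^tP_k(\alpha H)\delta_{t-k+1}+\alpha\sum_{k=0}^{t-1}h_k(\alpha H)\xi_{t-k}.\tag{8}$$

The first sum is deterministic and the second is centered. The variance formula for a stable AR(2) process [4, Chap. 3] reads

$$\sum_{k\ge0}h_k(a)^2=\frac{1+\gamma}{(1-\gamma)\,a\,(2+2\gamma-a)}=\frac{A(a,\gamma)}{a^2}.$$

Hence the variance of $e_t$ converges to the first term of (5).

Pairing the first sum of (8) with a unit vector shows that its norm is at most $KD$. For the converse, let $u$ attain the maximum defining $D$. Split time into consecutive intervals of lengths $j=1,2,\dots$, with right endpoints $t_j$. For $1\le k\le j$, let $\delta_{t_j-k+1}$ have norm $K$ and the direction of $P_k(\alpha H)u$, choosing any direction if that vector vanishes. At time $t_j$, the norm of the first sum is at least

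$$KD-2K\sum_{k>j}|P_k(\alpha H)u|,$$

which tends to $KD$. This proves (5).

We also record the generating function

$$\sum_{k\ge0}P_k(a)w^k=\frac{1-\gamma w}{1-(1+\gamma-a)w+\gamma w^2},\qquad|w|\le1.\tag{9}$$

### 4.2 Step Two

Let $(\alpha,\gamma)\in E$ and $a_0=\alpha\mu$. Taking $w=1$ in (9) gives $\sum_{k\ge1}P_k(a_0)=D_0$. A constant-velocity drift along an eigenvector for $\mu$ therefore produces the lag $KD_0$. It remains to prove $D\le D_0$.

Let $a=\alpha\lambda_i$. If $\gamma=0$, then $P_k(a)=h_k(a)=(1-a)^k$ and $|1-a|\le1-a_0$, so the claim follows.

Suppose now that $q:=\sqrt\gamma>0$. Put $z=(1+\gamma-a)/(2q)$, and define $z_0$ in the same way from $a_0$. Then $z\le z_0$, and $z_0\ge1$ because $a_0\le(1-q)^2$. In terms of the Chebyshev polynomials $T_k$ and $U_k$,

$$h_k(a)=q^kU_k(z),\qquad P_k(a)=q^k\big[T_k(z)+(z-q)U_{k-1}(z)\big].$$

In particular $P_k(a_0)\ge q^k>0$. We claim that

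$$\sum_{k\ge1}\frac{P_k(a)^2}{P_k(a_0)}\le D_0.\tag{10}$$

If $a\le2-2\gamma-a_0$, then $|z-q|\le z_0-q$, and so $|z|\le z_0$. It follows that $|T_k(z)|\le T_k(z_0)$ and $|U_k(z)|\le U_k(z_0)$. Hence $|P_k(a)|\le P_k(a_0)$, and (10) holds.

Otherwise $2-2\gamma-a_0<a\le1+\gamma$, which gives $0\le z<2q-z_0<q$. Write $z=\cos\theta$. By the Cauchy–Schwarz inequality,

$$P_k(a)^2=q^{2k}\Big(\cos k\theta+\frac{z-q}{\sin\theta}\sin k\theta\Big)^2\le q^{2k}\Big(1+\frac{(q-z)^2}{1-z^2}\Big)\le2q^{2k}.$$

The sum in (10) is therefore at most

$$\frac{2q}{1-q}=\frac{1-q^2}{(1-q)^2}-1\le D_0.$$

This proves (10). For a unit vector $u$ with coordinates $u_i$ in the eigenbasis, we conclude that

$$\Big(\sum_{k\ge1}|P_k(\alpha H)u|\Big)^2\le\Big(\sum_{k\ge1}P_k(a_0)\Big)\sum_iu_i^2\sum_{k\ge1}\frac{P_k(\alpha\lambda_i)^2}{P_k(a_0)}\le D_0^2.$$

This proves (6) and the theorem. $\square$

In both cases above we had $|z|\le z_0$. Together with the case $\gamma=0$, this gives

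$$\|h_k(\alpha H)\|=h_k(\alpha\mu)\qquad\text{on }E.\tag{11}$$

### 4.3 Proof of Proposition 2.1

Let $e_t^0$ be the unperturbed error, with the same noise, drift and initialization. By linearity,

$$e_t=e_t^0-\alpha\sum_{k=0}^{t-1}h_k(\alpha H)\,r_{t-k}(x_{t-k-1}).$$

The weights $w_k=\alpha\mu\,h_k(\alpha\mu)=P_k(\alpha\mu)-P_{k+1}(\alpha\mu)$ are nonnegative and sum to one. Let $\rho_t$ and $\rho_t^0$ be the $L^2$ norms of $e_t$ and $e_t^0$. By (11),

$$\rho_t\le\rho_t^0+\varepsilon\sum_{k=0}^{t-1}w_k(\rho_{t-k-1}+K).$$

Since $(\rho_t^0)$ is bounded and $\varepsilon<1$, induction shows that $(\rho_t)$ is bounded. Taking upper limits gives $\limsup\rho_t\le\sqrt{\mathcal E(\alpha,\gamma)}+\varepsilon(\limsup\rho_t+K)$. $\square$

## 5 Proof of Theorem 2.2

Step One treats constant parameters. Steps Two and Three prove the lower bounds for varying step sizes, and Steps Four to Six construct matching schedules. By rescaling we assume $\mu=K=1$, so that $L=\kappa$ and $\sigma^2=R$.

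We use two classical inequalities for a polynomial $p$ of degree at most $m$ (see [3]).

- *Markov:* $|p'(0)|\le2m^2\max_{[0,1]}|p|$.
- *Bernstein:* $|p(z)|\le|z+\sqrt{z^2-1}|^m\max_{[-1,1]}|p|$ for $z\in\mathbb C$, with the branch for which $|z+\sqrt{z^2-1}|\ge1$.

### 5.1 Step One

Proposition 3.1 gives the upper bound for $\mathcal E_{\rm mom}$. Taking $\gamma=0$ and $\alpha=\min\{\kappa^{-1},R^{-1/3}\}$ in (7) gives $\mathcal E_{\rm const}\le\kappa^2+2R^{2/3}$.

For the lower bounds, take $H=\operatorname{diag}(1,\kappa)$ with all the noise in the first coordinate, and let $(\alpha,\gamma)\in\mathcal S$. Evaluate (9) with $a=\alpha$ at $w=1$ and at $w=e^{i\theta}$, where $\cos\theta=1-\alpha/(1+\gamma)$. At the second point the denominator has modulus $(1-\gamma)|\sin\theta|$, and the numerator has modulus at least $|\sin\theta|$. Since $\alpha\kappa<4$,

$$1+D\ge\max\Big\{\frac{1-\gamma}\alpha,\frac1{1-\gamma}\Big\}\ge\alpha^{-1/2}\ge\frac{\sqrt\kappa}2.$$

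Also $D\ge\|I-\alpha H\|\ge(\kappa-1)/(\kappa+1)\ge1/3$, so $1+D\le4D$. Hence $A(\alpha,\gamma)\ge\alpha/(2(1-\gamma))\ge1/(8D)$, and

$$\mathcal E(\alpha,\gamma)\ge D^2+\frac R{8D}\ge c(\kappa+R^{2/3}).$$

When $\gamma=0$ we have in addition $D=\rho/(1-\rho)\ge(\kappa-1)/2$, where $\rho=\|I-\alpha H\|$. This proves the first and last lines of the theorem.

### 5.2 Step Two

Given real numbers $\alpha_1,\dots,\alpha_m$, let $p_{s:t}(\lambda)=\prod_{j=s}^t(1-\alpha_j\lambda)$, with empty products equal to one. Write $\|p\|=\max_{[1,\kappa]}|p|$, and set

$$F_t:=\Big(\sum_{s\le t}p_{s:t}(1)\Big)^2+R\sum_{s\le t}\alpha_s^2\,p_{s+1:t}(1)^2+\kappa^2\alpha_t^2+\frac1m\max_{s\le t}\|p_{s:t}\|^2.$$

**Lemma 5.1** *Let $m\ge4$ be even, with $2\le\kappa\le m^{5/3}$. For all real $\alpha_1,\dots,\alpha_m$,*

$$\bar F:=\frac1m\sum_{t=1}^mF_t\ge c\min\Big\{m^2,\ \frac{\kappa^3}{m^3}+\frac{\kappa R}{m^2}+\frac Rm\Big\},\tag{12}$$

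$$\max_{t\le m}F_t\ge c\min\Big\{m^2,\ \frac{\kappa^4}{m^4},\ \frac{\kappa^2}m\Big\}.\tag{13}$$

*Proof* We may assume $\bar F<m^2/32$. Choose $t>m/2$ with $F_t\le2\bar F<m^2/16$. The first term of $F_t$ shows that $p_{s:t}(1)<1/2$ for some $s\le t$. Take the largest such $s$, and put $Q=\sum_{j=s}^t\alpha_j^2$. Since $p_{j+1:t}(1)\ge1/2$ for $s\le j\le t$, the second and third terms in the definition of $F$ give

$$\bar F\ge RQ/8,\qquad\bar F\ge\kappa^2Q/m.$$

Set $\tau=2^{-12}\kappa/m^2$, so that $\tau\le2^{-12}m^{-1/3}$. Both conclusions will follow from

$$Q\ge\max\Big\{\tau,\frac1{4m}\Big\},\qquad\max_j|\alpha_j|\ge\min\Big\{\tau,\frac1{4\sqrt m}\Big\}.\tag{14}$$

These inequalities are immediate if $Q>1/16$, so assume $Q\le1/16$. All sums below run over $s\le j\le t$.

We have $|\alpha_j|\le1/4$, and hence $\log(1-\alpha_j)\ge-\alpha_j-\alpha_j^2$. Since $p_{s:t}(1)<1/2$,

$$\sum\alpha_j\ge\log2-Q>\tfrac12.\tag{15}$$

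The Cauchy–Schwarz inequality then gives $Q\ge1/(4m)$.

Next we evaluate $p_{s:t}$ at $\zeta=-e^{i\pi/3}/\tau$. The map $\lambda\mapsto1+2(1-\lambda)/(\kappa-1)$ sends $[1,\kappa]$ onto $[-1,1]$. It sends $\zeta$ to a point $z$ with $\omega:=|z-1|\le8/(\tau\kappa)$. Moreover,

$$|z+\sqrt{z^2-1}|\le1+\omega+\sqrt{\omega(2+\omega)}=e^{\operatorname{arcosh}(1+\omega)}\le e^{\sqrt{2\omega}}.$$

Since $\|p_{s:t}\|^2\le mF_t\le m^3$, Bernstein's inequality yields

$$\log|p_{s:t}(\zeta)|^2\le3\log m+\frac{8m}{\sqrt{\tau\kappa}}.$$

On the other hand, $|1-\alpha_j\zeta|^2=1+u+u^2$ with $u=\alpha_j/\tau$. For every real $u$ we have $\log(1+u+u^2)\ge\min\{u,1\}$, because $e^u\le1+u+u^2$ when $u\le1$. Therefore

$$\sum\min\{\alpha_j,\tau\}\le3\tau\log m+8m\sqrt{\tau/\kappa}\le2^{-10}+\tfrac18<\tfrac14.$$

By (15), $\sum(\alpha_j-\tau)_+\ge1/4$. Thus some $\alpha_j$ exceeds $\tau$. Finally, $\alpha_j^2\ge4\tau(\alpha_j-\tau)_+$ gives $Q\ge\tau$. This proves (14). $\square$

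### 5.3 Step Three

We now build a problem on which the error dominates $F_t$ along the sample path, however the steps are chosen. The use of fresh orthogonal directions is a standard device in oracle lower bounds [8].

Fix $m$ as in Lemma 5.1. Let $\Lambda$ consist of $1$, $\kappa$ and the $m+1$ Chebyshev nodes of $[1,\kappa]$. Assign the weights $\nu_1=\nu_\kappa=1/3$, and $\nu_\lambda=1/(3(m+1))$ at each node.

Let $p=\sum_{k=0}^m\hat p_kT_k$, in the variable rescaled to $[-1,1]$. By discrete orthogonality, the mean of $p^2$ over the nodes is $\hat p_0^2+\frac12\sum_{k\ge1}\hat p_k^2$. By the Cauchy–Schwarz inequality this is at least $\|p\|^2/(2m+1)$. This gives the first of the inequalities

$$\sum_\lambda\nu_\lambda p(\lambda)^2\ge\frac{\|p\|^2}{9m},\qquad\sum_\lambda\nu_\lambda(1-\alpha\lambda)^2\ge\frac{\kappa^2\alpha^2}{24}.\tag{16}$$

The second follows by keeping only $\lambda=1$ and $\lambda=\kappa$.

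*The instance.* Put $J=8m^2$. Let $H$ have an orthonormal eigenbasis consisting of:

- vectors $u_{j,s,\lambda}$ with eigenvalue $\lambda$, for $1\le j\le J$, $1\le s\le m$ and $\lambda\in\Lambda$;
- vectors $u_j$ and $v_j$ with eigenvalue $1$, for $1\le j\le J$.

The noise is $\xi_t=\pm\sqrt R\,v_{i_t}$, with independent uniform signs and indices.

Split time into epochs of length $m$. In each epoch we select one index $j$. Relabelling the times of the epoch as $s=1,\dots,m$, we use the unit increments

$$\delta_s=\frac1{\sqrt2}\Big(u_j+\sum_{\lambda\in\Lambda}\sqrt{\nu_\lambda}\,u_{j,s,\lambda}\Big).$$

Fix a step-size rule, and suppose that the indices of the earlier epochs have been chosen. The error $e_0$ at the start of the epoch depends neither on $j$ nor on the noise of this epoch. From $e_t=(I-\alpha_tH)(e_{t-1}-\delta_t)+\alpha_t\xi_t$ we obtain

$$e_t=p_{1:t}(H)e_0+f_t,\qquad f_t:=-\sum_{s\le t}p_{s:t}(H)\delta_s+\sum_{s\le t}\alpha_s\,p_{s+1:t}(1)\,\xi_s.$$

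*The choice of $j$.* Let $\mathcal V$ be the span of $u_j$, all the $u_{j,s,\lambda}$, and $v_{i_1},\dots,v_{i_m}$. This space is $H$-invariant and contains $f_t$. Let $\hat e_\lambda$ be the normalized component of $e_0$ in the eigenspace of $\lambda$, or zero if that component vanishes. Put

$$\Theta=\sum_\lambda|\operatorname{proj}_{\mathcal V}\hat e_\lambda|^2.$$

Let $\Omega$ be the event that $\Theta\le1/2$ and that $i_1,\dots,i_m$ are distinct.

If $j$ were drawn uniformly, each basis vector would lie in $\mathcal V$ with probability at most $m/J$, independently of $e_0$. Then $\mathbb E\Theta\le m(m+3)/J$, and

$$\mathbb P(\Omega^c)\le\frac{2m(m+3)}J+\frac{m^2}{2J}\le\frac12.$$

Hence some deterministic $j$ has $\mathbb P(\Omega)\ge1/2$, and we select it. Repeating this in every epoch defines a deterministic drift satisfying Assumption 2.1.

*The error on $\Omega$.* The component $f_{t,\lambda}$ of $f_t$ in the eigenspace of $\lambda$ lies in $\mathcal V$. So on $\Omega$, for every real $\beta$,

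$$|\beta\hat e_\lambda+f_{t,\lambda}|^2\ge|f_{t,\lambda}|^2-\langle f_{t,\lambda},\hat e_\lambda\rangle^2\ge\tfrac12|f_{t,\lambda}|^2.$$

Thus $|e_t|^2\ge|f_t|^2/2$. On $\Omega$, orthogonality also gives

$$|f_t|^2=\frac12\Big(\sum_{s\le t}p_{s:t}(1)\Big)^2+\frac12\sum_{s\le t}\sum_\lambda\nu_\lambda p_{s:t}(\lambda)^2+R\sum_{s\le t}\alpha_s^2p_{s+1:t}(1)^2.$$

By (16), we obtain $|e_t|^2\ge cF_t$ on $\Omega$, for all $t\le m$ and all values of the steps.

*Conclusion.* For an arbitrary rule, let $\Psi=\max\{\kappa^{6/5},\sqrt{\kappa R},R^{2/3}\}$ and $m=2\lceil\sqrt\Psi\rceil$. The right-hand side of (12) is then at least $c\Psi$. Hence $m^{-1}\sum_t\mathbb E|e_t|^2\ge c\Psi$ in every epoch, and

$$\mathcal E_{\rm sched}\ge\mathcal E_{\rm adapt}\ge c\Psi.$$

For a deterministic schedule, $F_t$ is deterministic, so $\mathbb E|e_t|^2\ge cF_t$ for each $t$. Taking $m=2\lceil\kappa^{2/3}\rceil$ in (13) gives $\mathcal E_{\rm sched}\ge c\kappa^{4/3}$. Both lower bounds are proved.

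### 5.4 Step Four

For the upper bounds we use the variable $y=\lambda/\kappa\in[0,1]$. For a finite sequence $v=(a_1,\dots,a_\ell)$ of positive numbers, write

$$|v|=\ell,\qquad p_v(y)=\prod_i(1-a_iy),\qquad M(v)=\max_ia_i,\qquad S(v)=\sum_ia_i.$$

Let $y_0=y$ and $y_{k+1}=4y_k(1-y_k)$. Then $0\le y_k\le\min\{1,4^ky\}$, and

$$\prod_{i=0}^k(1-y_i)\le\frac1{1+4^ky}.\tag{17}$$

Indeed, with $\chi=\prod_{i<k}(1-y_i)\le1$ we have $y_k=4^ky\chi$. Hence $(1-y_k)\chi(1+4^ky)=(1-y_k)(\chi+y_k)\le1$.

For $b\ge1$, put $b_\pm=2b(1\pm\sqrt{1-1/b})$. Then $b_++b_-=b_+b_-=4b$ and $1<b_-\le2\le b_+$. In particular,

$$(1-b_+y_k)(1-b_-y_k)=1-by_{k+1}.$$

We define *blocks* by concatenation:

$$W_0(b)=(b),\qquad W_{k+1}(b)=W_k(b_+)\ W_{g(k)}(1)\ W_k(b_-),\qquad g(k)=\lfloor7k/8\rfloor.$$

Without the middle block, this is the recursive ordering of Lebedev and Finogenov [6]. Lemma 5.2 below is modelled on their prefix and suffix bounds (see also [1]). We insert the middle blocks to obtain the additional decay factor $\psi$.

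The length $N_k$ of $W_k(b)$ satisfies $2N_k\le N_{k+1}\le(2+2^{-k/8})N_k$. Therefore $2^k\le N_k\le C2^k$.

By induction, all entries of $W_k(b)$ lie in $[1,4^kb]$. Since $b_+-\frac23\ge4(b-\frac23)$, the first entry is at least $4^k(b-\frac23)\ge4^kb/3$.

Again by induction,

$$p_{W_k(b)}=(1-by_k)\phi_k,\qquad\phi_0=1,\qquad\phi_{k+1}=\phi_k^2\,\phi_{g(k)}\,(1-y_{g(k)}).\tag{18}$$

Thus $0\le\phi_{k+1}\le\phi_k(1-y_{g(k)})\le1$. The function $g$ skips no integer, so (17) gives $y\phi_k\le4^{-g(k-1)}$ for $k\ge1$.

Set $\psi_0=1$, and $\psi_\ell=\phi_k$ for $N_k\le\ell<N_{k+1}$. Then

$$0\le\psi_\ell\le1,\qquad y\,\psi_\ell\le C\ell^{-7/4}\quad(\ell\ge1).\tag{19}$$

A *head* of $W_k(b)$ is an initial segment. A *tail* is a final segment, with the whole block excluded if $b>2$.

**Lemma 5.2** *On $[0,1]$, every tail $v$ satisfies $|p_v|\le\psi_{|v|}$. Every head $v$ of $W_k(b)$ satisfies*

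$$|p_v|\le\max\{1,4^kby\}\,\psi_{|v|}.$$

*Proof* Empty segments are trivial, and whole blocks are covered by (18). We treat the proper segments of $W_{k+1}(b)$ by strong induction.

A tail of length at most $N_k$ is a tail of $W_k(b_-)$. A longer proper tail consists of one or two tails of the other sub-blocks, followed by all of $W_k(b_-)$. Its polynomial is therefore bounded in modulus by $\phi_k=\psi_{|v|}$.

A head of length at most $N_k$ is a head of $W_k(b_+)$, and $b_+\le4b$. A longer proper head begins with all of $W_k(b_+)$. This is followed either by a head of the middle block, or by the whole middle block and a head of $W_k(b_-)$. In both cases,

$$|p_v|\le\phi_k\max\{1,b_+y_k\}\max\{1,4^kb_-y\}\le\phi_k\max\{1,4^{k+1}by\}.$$

The last inequality uses $y_k\le\min\{1,4^ky\}$ and $b_\pm\le b_+b_-=4b$. $\square$

### 5.5 Step Five

Fix $n=2^k\le\kappa^{2/5}$. Let $(a_t)_{t\in\mathbb Z}$ be the periodic sequence with period

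$$W_k(1)\,W_{k-1}(1)\cdots W_0(1).$$

The period has length $N$ with $n\le N\le Cn$. Denote its polynomial by $\Pi$. By (17), (18) and Markov's inequality,

$$0\le\Pi(y)\le\frac1{1+n^2y},\qquad a_t\le n^2,\qquad\sum_{t=1}^Na_t=|\Pi'(0)|\le Cn^2.\tag{20}$$

**Lemma 5.3** *Let $v$ consist of $\ell$ consecutive entries of $(a_t)$, where $1\le\ell\le N$. Then, on $[0,1]$,*

$$|p_v|\le1+3M(v)y,\qquad|p_v|\le1+CM(v)\ell^{-7/4},\qquad S(v)-M(v)\le18\ell^2.$$

*Proof* We first show that $v$ is a concatenation of tails followed by at most one head, and that one of these pieces has length $\ell'\ge\ell/4$.

Suppose that $v$ lies within one block of the period, and take the smallest recursive sub-block containing it. If $v$ begins at the first entry of that sub-block, it is a head. Otherwise it meets at least two of the three parts of the sub-block, and it consists of at most two tails and a head.

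If $v$ does not lie within one block, it consists of a tail, some whole blocks $W_j(1)$ with distinct $j$, and a head. These whole blocks are tails, and their total length is at most twice that of the longest. This proves the decomposition.

Lemma 5.2 and the lower bound on the first entry of a block now give

$$|p_v|\le(1+3M(v)y)\,\psi_{\ell'}.$$

With (19), this proves the first two inequalities.

By Markov's inequality, a tail of length $r$ has sum at most $2r^2$. A head of length $r\ge2$, with $N_{j-1}<r\le N_j$, is a head of a block of length $N_j<3r$. Its entries after the first lie in a tail of that block, so their sum is at most $18r^2$. Adding over the pieces proves the third inequality. $\square$

### 5.6 Step Six

Run SGD with $\alpha_t=a_t/\kappa$. For the segment $v=(a_{t-\ell+1},\dots,a_t)$, write $M_{t,\ell}=M(v)$ and $\pi_{t,\ell}=\max_{[1/\kappa,1]}|p_v|$, with $\pi_{t,0}=1$. Unrolling the recursion gives, for every problem in $\mathcal P$,

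$$\mathbb E|e_t|^2\le\Big(\pi_{t,t}|e_0|+\sum_{\ell\ge1}\pi_{t,\ell}\Big)^2+\frac R{\kappa^2}\sum_{\ell\ge0}a_{t-\ell}^2\pi_{t,\ell}^2.\tag{21}$$

*Long segments.* Let $\ell=jN+r$ with $j\ge1$ and $0\le r<N$. The corresponding polynomial is $\Pi^j$ times that of a segment of length $r$. By (20) and Lemma 5.3,

$$\pi_{t,\ell}\le3(1+n^2/\kappa)^{1-j}.$$

In particular $\pi_{t,t}\to0$. Since $n^2\le\kappa$ and $\sum_{t=1}^Na_t^2\le Cn^4$, we get

$$\sum_{\ell\ge N}\pi_{t,\ell}\le\frac{C\kappa}n,\qquad\sum_{\ell\ge N}a_{t-\ell}^2\pi_{t,\ell}^2\le Cn^2\kappa.$$

*Short segments: drift.* By Lemma 5.3,

$$\sum_{1\le\ell<N}\pi_{t,\ell}\le N+C\Gamma_t,\qquad\Gamma_t:=\sum_{1\le\ell<N}M_{t,\ell}\,\ell^{-7/4}.$$

Here $N\le C\kappa/n$. By periodicity, $\sum_{t=1}^NM_{t,\ell}^2\le\ell\sum_{t=1}^Na_t^2\le C\ell n^4$. Minkowski's inequality then gives

$$\Big(\sum_{t=1}^N\Gamma_t^2\Big)^{1/2}\le Cn^2\sum_{\ell\ge1}\ell^{-5/4}\le Cn^2.\tag{22}$$

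*Short segments: noise.* Fix $i\ge0$ with $2^i<N$, and let $v$ be the segment of length $\min\{2^{i+1},N\}$ ending at $t$. For $2^i\le\ell<|v|$, the products $a_{t-\ell}M_{t,\ell}$ come from distinct pairs of positions in $v$. The sum of the products over all pairs is at most $S(v)(S(v)-M(v))\le Cn^24^i$. Hence

$$\sum_{0\le\ell<N}a_{t-\ell}\pi_{t,\ell}\le Cn^2+Cn^2\sum_{2^i<N}2^{i/4}\le Cn^{9/4}.$$

The sum of the squares of these terms is therefore at most $Cn^{9/2}$. This is at most $Cn^2\kappa$, because $n\le\kappa^{2/5}$.

*Conclusion.* Inserting these estimates in (21) gives

$$\mathbb E|e_t|^2\le C\Big(\frac{\kappa^2}{n^2}+\frac{Rn^2}\kappa+\Gamma_t^2\Big)+o(1).\tag{23}$$

If $R\ge\kappa^3$, the constant step of Step One already has error at most $3R^{2/3}$. Assume therefore that $R<\kappa^3$.

For a deterministic schedule, (22) gives $\Gamma_t^2\le Cn^4$. Let $n$ be the largest power of two not exceeding $\min\{\kappa^{1/3},(\kappa^3/R)^{1/4}\}$. Every term in the parentheses of (23) is then at most $C\kappa^2/n^2$, so

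$$\mathcal E_{\rm sched}\le C\big(\kappa^{4/3}+\sqrt{\kappa R}\big).$$

Finally, shift the schedule by a uniform element of $\{1,\dots,N\}$, independent of the noise. Apply (23) conditionally on the shift. By (22), averaging over the shift replaces $\Gamma_t^2$ by at most $Cn^4/N\le Cn^3$. Let $n$ now be the largest power of two not exceeding $\min\{\kappa^{2/5},(\kappa^3/R)^{1/4}\}$. Again every term is at most $C\kappa^2/n^2$, so

$$\mathcal E_{\rm adapt}\le C\big(\kappa^{6/5}+\sqrt{\kappa R}\big).$$

This completes the proof of Theorem 2.2. $\square$
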